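# THE WORST-CASE INTEGRALITY GAP OF ROBUST TENSOR SAMPLING WITH A FIXED NUMBER OF MODES IS LINEAR IN THE NUMBER OF SCENARIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust tensor samplers optimize a multilinear relaxation over $J$ sensing scenarios and then round the result. The available rounding bound grows with the sampling budget. We determine the worst-case loss of the best rounding, up to a constant factor, for every fixed number $R$ of modes. Under a uniform Robinson condition, each relaxed point admits a feasible design with loss $O(R^2J)$ times the sum of the $\ell_1$-Lipschitz constant of the scores and a multiplier term. This factor is independent of the budget and the mode dimensions. Conversely, we construct tight frames and an exactly Frank-Wolfe stationary point at which every design loses $\Omega(J)$ in the same units. The upper bound follows from a general theorem: any $J$ polynomials of fixed degree that are 1-Lipschitz on the Boolean cube are simultaneously within $O(J)$ of their means at some vertex. This order is optimal for every fixed degree at least two, whereas Spencer's theorem gives $\Theta(\sqrt J)$ in degree one.

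## 1 INTRODUCTION

Sampling designs for linear inverse problems are often chosen by minimizing frame potential (Ranieri et al., 2014). For tensors, this criterion factors over modes and has an explicit multilinear extension (Ortiz-Jimenez et al., 2019; Li et al., 2026a). Anonymous (2027) extends the model to $J$ adversarially weighted scenarios. The resulting method, VPM-RFW, certifies Frank-Wolfe (FW) stationarity of relaxed points and reuses them across tasks.

The design that is deployed must be binary. VPM-RFW takes the nearest feasible design, and Theorem 11 of that paper bounds the loss by a Lipschitz constant times $\sqrt L$, where $L$ is the budget. With one scenario, pipage rounding loses nothing. We ask how much loss is unavoidable with several scenarios.

For linear scores, discrepancy theory would give a loss of order $\sqrt J$ at every budget. Its first step is to pass to a point with $O(J)$ fractional coordinates and unchanged scores. Interactions between rows invalidate that step. We show that the dependence on the budget can still be removed, but that interactions raise the optimal order from $\sqrt J$ to $J$.

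The results are as follows.

1. **Simultaneous rounding of polynomials.** For $J$ polynomials of degree at most $d$ that are 1-Lipschitz on the cube, some vertex matches all their means to within $O(d^2J)$. For $d,J\ge2$, error $\Omega(dJ)$ can be necessary.
2. **Rounding without a budget factor.** Under the constraint qualification used by VPM-RFW, the robust loss is $O(R^2J)$ in Lipschitz units. The budget and mode floors hold exactly. For positive scores, a multiplicative bound holds with no factor depending on $R$.
3. **A matching integrality gap.** For every $J\ge29$, explicit tight frames force loss $\Omega(J)$ in the same units. The bound covers every design, so neither stored states nor additional solver work can avoid it.
4. **A gap measured in whole rows.** The gap can be $\Omega(J/\log J)$ even when adding any row changes each score by between $1/3$ and $2$.

## 2 RELATED WORK

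For a single tensor frame potential, Li et al. (2026b) obtain lossless rounding by the pipage method of Ageev & Sviridenko (2004). Different scenarios can prefer different endpoints of a pipage move, so that argument does not extend to the robust objective. Randomized rounding handles several polynomial or submodular objectives (Arora et al., 1999; Chekuri et al., 2010), with additive errors that grow with the instance.

For $J$ linear functions, the optimal error is $\Theta(\sqrt J)$ (Spencer, 1985; Lovász et al., 1986). The closest nonlinear results are those of Hollender et al. (2025) and Dupré la Tour & Fujii (2025). For arbitrary 1-Lipschitz functions, they find a sign vector with $|f_j(\sigma)-f_j(-\sigma)|=O(\sqrt{J\log J})$ for all $j$. This controls the odd part of each function. Rounding a relaxation also requires control of the even part, which causes our linear lower bound. Avila et al. (2026) round sparse coverage functions using coordinate sets on which the multilinear extension is exactly linear. We use a random set on which it is approximately linear.

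Simultaneous graph cuts are a quadratic special case. For $J$ graphs with $m_j$ edges, Kühn & Osthus (2007) cut at least $m_j/2-\sqrt{Jm_j/2}$ edges of each. For maximum degree $\Delta$, the error can be bounded by a function of $J$ and $\Delta$ (Bollobás & Scott, 2004), and by $\Delta/2$ for two graphs (Patel, 2008). Theorem 1 gives $O(J\Delta)$ for every $J$. The established techniques in our proofs are credited where they are used.

## 3 ROBUST TENSOR SAMPLING

### 3.1 Sampling model and continuous relaxation

We use one task of the model of Anonymous (2027). Mode $r\in[R]$ has $N_r$ candidate rows in $\mathbb R^{K_r}$ and an integer floor $\ell_r\ge K_r$. For $N=\sum_rN_r$ and a feasible integer budget $L$, let
$$\mathcal P=\{x\in[0,1]^N:\ \mathbf 1^\top x=L,\ \ \mathbf 1^\top x_r\ge\ell_r\ \ \forall r\},\qquad \mathcal X=\mathcal P\cap\{0,1\}^N .$$
Elements of $\mathcal X$ are *designs*. By Proposition 1 of that paper, $\mathcal P=\operatorname{conv}\mathcal X$.

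If $u_1,\dots,u_{N_r}$ are the rows of mode $r$ in scenario $j$, the relaxed scores are
$$F_j^{(r)}(x_r)=\sum_i\|u_i\|^4x_{r,i}+\sum_{i\ne k}\langle u_i,u_k\rangle^2x_{r,i}x_{r,k},\qquad F_j(x)=\prod_{r}F_j^{(r)}(x_r).$$
Each $F_j$ is multilinear, has nonnegative coefficients, and has degree at most $2R$. On $\mathcal X$ it equals the frame potential.

### 3.2 Robust objective

Write $F=(F_1,\dots,F_J)$, and let $\Delta_J$ be the probability simplex. Given $\mu>0$, nominal weights $y^0\in\Delta_J$, and a closed convex cone $\mathcal K$, define
$$\Phi(x)=\max_{y\in\Delta_J}\Big\{\langle y,F(x)\rangle-\tfrac\mu2\|y-y^0\|^2:\ Ay+Bx-b\in\mathcal K\Big\}.$$
The *integrality gap* is $\min_{\mathcal X}\Phi-\min_{\mathcal P}\Phi$. Where $\Phi$ is differentiable, the FW gap is $\max_{v\in\mathcal P}\langle x-v,\nabla\Phi(x)\rangle$.

**Assumption 1.** *One ball of positive radius about the origin is contained in $A\Delta_J+Bx-b-\mathcal K$ for all $x\in\mathcal P$.*

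Under this condition, strong duality holds and the optimal multipliers are uniformly bounded (Anonymous, 2027, Lemma 1). Let $\Lambda_c$ be the supremum of $\|B^\top\lambda\|_\infty$ over these multipliers. Let $\Lambda$ be the least constant such that
$$|F_j(x)-F_j(x')|\le\Lambda\|x-x'\|_1\qquad(j\in[J],\ x,x'\in\mathcal P).$$
The sum $\Lambda+\Lambda_c$ is at most the constant $L^{\rm val}_\Phi$ in the VPM-RFW rounding bound $L^{\rm val}_\Phi\sqrt{L-\|x\|^2}$.

## 4 ROUNDING BY SPARSE CORRECTION

### 4.1 Sign problems

For $\sigma\in\{\pm1\}^n$, let $\sigma^S$ be obtained by flipping the coordinates in $S$. Put $\delta_if(\sigma)=f(\sigma)-f(\sigma^{\{i\}})$. We call $f$ *1-Lipschitz* if $|\delta_if|\le1$ everywhere, and write $\mathbb Ef$ for its uniform mean. A sign problem asks for a vertex at which $f=(f_1,\dots,f_J)$ is close to $\mathbb Ef$.

A relaxed point is rounded one binary digit at a time. Coordinates whose last digit is one are paired, and a sign determines which member of each pair moves up. Each digit therefore yields a sign problem (Appendix C).

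### 4.2 Algorithm

A random vertex can have error of order $\sqrt n$. Algorithm 1 first cancels most of this error in a linear model, using a fractional correction of small Euclidean norm. It then moves the correction to a random set of coordinates with small total interaction.

**Algorithm 1** Sparse correction for polynomials of degree at most $d$, with $\beta=10d^2$.

1. Draw $\sigma$ uniformly. Set $\zeta=f(\sigma)-\mathbb Ef$ and $a_i=\delta_if(\sigma)\in[-1,1]^J$.
2. Choose $p\in[0,1]^n$ minimizing $\|\zeta-\sum_ip_ia_i\|_\infty+\beta\|p\|^2$.
3. Include each $i$ in $\mathcal T$ independently with probability $\omega_i=\min\{1,2p_i\}$.
4. Choose $w\in[0,1]^{\mathcal T}$ minimizing $\|\sum_ip_ia_i-\sum_{i\in\mathcal T}w_ia_i\|_\infty$.
5. Replace $w$ by an extreme point of the set of vectors in $[0,1]^{\mathcal T}$ with the same sum $\sum_iw_ia_i$.
6. Return $\sigma^S$, where $S=\{i\in\mathcal T:w_i\ge1/2\}$.

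For fixed $d$ and explicitly given rational polynomials, these steps take expected polynomial time.

## 5 THEORETICAL ANALYSIS

### 5.1 Rounding guarantees

Let $D(d,J)$ be the supremum of $\min_\sigma\max_j|f_j(\sigma)-\mathbb Ef_j|$ over all $n$ and all 1-Lipschitz polynomials $f_1,\dots,f_J$ on $\{\pm1\}^n$ of degree at most $d$.

**Theorem 1.** *On every such family, Algorithm 1 has expected maximum error at most $1500\,d^2J$. For $d,J\ge2$,*
$$dJ/24\le D(d,J)\le1500\,d^2J .$$

For example, the cut function of a graph of maximum degree $\Delta$ is quadratic and $\Delta$-Lipschitz. Any $J$ such graphs on one vertex set therefore have a common bipartition cutting $m_j/2\pm O(J\Delta)$ edges of each.

**Theorem 2.** *Let $c_1=24000$ and $x\in\mathcal P$.*

*(a) Under Assumption 1, some $v\in\mathcal X$ satisfies*
$$\Phi(v)\le\Phi(x)+c_1R^2J(\Lambda+\Lambda_c).$$

*(b) Suppose all $F_j(x)$ are positive. Let $\rho$ be a common $\ell_1$-Lipschitz constant on $\mathcal P$ of the functions $x'\mapsto\sum_rF_j^{(r)}(x_r')/F_j^{(r)}(x_r)$. Then some $v\in\mathcal X$ satisfies*
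$$F_j(v)\le e^{c_1J\rho}F_j(x)\qquad\text{for all }j.$$

The proof is constructive. Given a dyadic $x$, the Lipschitz bounds, and an optimal multiplier for (a), it calls Algorithm 1 once per binary digit.

### 5.2 Lower bounds

All instances in this subsection have one mode, satisfy Assumption 1, and have $\Lambda_c=0<\Lambda$. Their objectives $\Phi$ are continuously differentiable. They extend to any $R$ by appending modes that consist of one mandatory unit row.

**Theorem 3.** *For every $J\ge29$, there is an instance with $K_1=L=\Theta(J^2)$ whose scenarios are tight frames with squared row norms $1+O(1/J)$. At $x^\circ=\frac12\mathbf 1$, all scores are equal and the FW gap is zero, yet*
$$\Phi(v)\ge\Phi(x^\circ)+J\Lambda/168\qquad\text{for every }v\in\mathcal X .$$

Thus, for fixed $R$, the worst ratio of the integrality gap to $\Lambda+\Lambda_c$ is $\Theta(J)$. Since $\max_jF_j\ge\Phi$, every design in this instance also increases some score by a factor of at least $1+J\rho/168$, where $\rho=\Lambda/F_j(x^\circ)$. The exponent in Theorem 2(b) is therefore optimal up to an absolute constant.

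Because the budget is fixed, $\Lambda$ measures exchanges of rows and can be much smaller than the contribution of one row. The next result shows that the gap remains nearly linear in this coarser unit.

**Theorem 4.** *For all sufficiently large $J$, there is an instance with integrality gap $\Omega(J/\log J)$ in which every partial derivative of every score lies in $[1/3,2]$ throughout $[0,1]^N$.*

Finally, Theorem 2 requires a different rounding map from that of VPM-RFW.

**Proposition 1.** *There are instances with $J=2$ and arbitrarily large $L$ such that, for every $\epsilon>0$, some point with FW gap at most $\epsilon$ loses at least $\Lambda L/2$ when rounded to its unique nearest design.*

## 6 HARD INSTANCES

Theorems 3 and 4 share one mechanism. One scenario benefits when certain signed sums of the selection variables are far from zero. The remaining scenarios penalize those same sums through Hadamard combinations. A multilinear extension credits the first scenario with the variance of independent rounding, while the penalties average to zero. A single design cannot obtain that benefit without paying a penalty.

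For Theorem 3, the candidates form an $m\times m$ grid. In the first scenario, two candidates are orthogonal exactly when they share a grid row or column. The relevant sums are the row and column imbalances. For Theorem 4, the candidates form blocks indexed by a binary code, and the sums are taken along coordinates of the code. Appendix D gives both constructions.

## 7 DISCUSSION AND CONCLUSIONS

For a fixed number of modes, the factor $\sqrt L$ in the rounding guarantee can be replaced by $O(J)$. No budget-independent factor $o(J)$ is valid with the normalization $\Lambda+\Lambda_c$. The obstruction already occurs with one mode, an inactive coupling, and exact stationarity.

Our constants are large and have not been optimized. The results concern frame potential and give no bound on reconstruction error. We have not determined the optimal dependence on $d$ in Theorem 1 or on $R$ in Theorem 2(a). We also do not know whether the logarithm in Theorem 4 is necessary. The hard instances have $K_1=L$, and substantial oversampling may permit a smaller gap.

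## A INTERACTIONS OF LIPSCHITZ POLYNOMIALS

Throughout, $\beta=10d^2$ with $d\ge1$, and sets are identified with their indicators. The first lemma is a real-valued form of the fractional block sensitivity bound of Anshu et al. (2021), and we follow their composition argument.

**Lemma 1.** *Let $g:\{0,1\}^n\to[-1,1]$ have degree at most $d$. If weights $\nu_S\ge0$ satisfy $\sum_{S\ni k}\nu_S\le t$ for every $k$, then $\sum_S\nu_S|g(S)-g(\emptyset)|\le\beta t$.*

*Proof.* First suppose that the weights and $t\ge1$ are integers. List the sets with multiplicity as $S_1,\dots,S_M$. Put $r=\lceil\pi\sqrt t/2\rceil$ and $c=1-\cos(\pi/r)\le2/t$. With $T_r$ the Chebyshev polynomial, $q(s)=(1-T_r(1-cs))/2$ maps $[0,t]$ into $[0,1]$ and satisfies $q(0)=0$ and $q(1)=1$.

For $z\in\{0,1\}^M$, let $G(z)$ be the multilinear extension of $g$ at the point with $k$th coordinate $q(\sum_{a:k\in S_a}z_a)$. Then $|G|\le1$, $\deg G\le dr$, $G(0)=g(\emptyset)$, and $G(e_a)=g(S_a)$.

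Take the $z_a$ independent Bernoulli$(u)$ when $g(S_a)>g(\emptyset)$, and zero otherwise. The polynomial $u\mapsto\mathbb EG(z)$ has degree at most $dr$ and is bounded by one on $[0,1]$. Its derivative at zero is the sum of the positive increments $g(S_a)-g(\emptyset)$. Markov's inequality for polynomials bounds this by $2d^2r^2$. The negative increments are treated in the same way, giving $4d^2r^2$ in total.

For rational data, multiply the weights and $t$ by increasingly large common denominators. Since $4r^2/t\to\pi^2<10$, the claim follows. Real data follow by continuity. □

**Lemma 2.** *Let $f$ be 1-Lipschitz of degree at most $d$, and fix $\sigma$.*

*(a) For every $i$, $\sum_{k\ne i}|\delta_k\delta_if(\sigma)|\le\beta$.*

*(b) There is a symmetric nonnegative matrix $h$, with zero diagonal and row sums at most $2\beta$, such that every $S\subseteq[n]$ satisfies*
$$|\operatorname{rem}(S)|\le\sum_{\{i,k\}\subseteq S}h_{ik},\qquad \operatorname{rem}(S):=f(\sigma^S)-f(\sigma)+\sum_{i\in S}\delta_if(\sigma).$$

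*Proof.* The function $g_i(U)=\delta_if(\sigma^U)$, for $U\subseteq[n]\setminus\{i\}$, satisfies the hypotheses of Lemma 1. Unit weights on singletons give (a).

For (b), minimize the largest row sum subject to the displayed inequalities. This linear program is feasible because $\operatorname{rem}(S)=0$ for $|S|\le1$. Its dual maximizes $\sum_S\nu_S|\operatorname{rem}(S)|$ subject to
$$\nu,y\ge0,\qquad\sum_iy_i=1,\qquad\sum_{S\supseteq\{i,k\}}\nu_S\le y_i+y_k\quad(i\ne k).$$
Given a feasible pair, relabel so that $y_1\le\dots\le y_n$. Flipping the elements of $S$ in increasing order gives
$$\operatorname{rem}(S)=-\sum_{i\in S}\big(g_i(S\cap[i-1])-g_i(\emptyset)\big).$$
For fixed $i$, the sets $S\cap[i-1]$ with $S\ni i$ cover each $k<i$ with weight at most $y_i+y_k\le2y_i$. By Lemma 1, the dual objective is at most $\sum_i2\beta y_i=2\beta$. □

## B PROOF OF THEOREM 1

### B.1 Maxima of random concave functions

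Let $\Theta$ be the unit $\ell_1$ ball of $\mathbb R^J$. The next proof shrinks $\Theta$ toward a maximizer, as in the portfolio analysis of Blum & Kalai (1999).

**Lemma 3.** *Let $Y$ be a random continuous concave function on $\Theta$ with finitely many realizations. Suppose that, for some $\eta>0$,*
$$\log\mathbb Ee^{\eta Y(\theta)}\le\tfrac\eta2\,\mathbb EY(\theta)\qquad(\theta\in\Theta).\tag{1}$$
*Then $\mathbb E\max_\Theta Y\le(2\ln2)J/\eta$.*

*Proof.* Let $\theta^*$ maximize $Y$. The map $\theta\mapsto(\theta+\theta^*)/2$ sends $\Theta$ into itself with Jacobian $2^{-J}$. Concavity gives
$$\log\int_\Theta e^{\eta Y}\ge-J\ln2+\tfrac\eta2Y(\theta^*)+\log\int_\Theta e^{\eta Y/2}.$$
Take expectations and put $I=\log\int_\Theta e^{\eta\mathbb EY/2}$. By Jensen's inequality and (1), the left side has expectation at most $I$. By Hölder's inequality, the last term has expectation at least $I$. □

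### B.2 An exponential inequality

**Lemma 4.** *Let $f$ be 1-Lipschitz of degree at most $d$, and put $Z=\sum_i(\delta_if)_+^2$. Then $Y=f-\mathbb Ef-Z/(4\beta)$ satisfies $\log\mathbb Ee^{\eta Y}\le\frac\eta2\mathbb EY$ for $\eta=1/(20\beta)$.*

*Proof.* Write $\operatorname{Ent}(X)=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$ and $V_g=\sum_i(\delta_ig)_+^2$. The logarithmic Sobolev inequality on the cube (Gross, 1975) states that $\operatorname{Ent}(X^2)\le\frac12\mathbb E\sum_i(\delta_iX)^2=\mathbb EV_X$. Taking $X=e^{g/2}$ gives
$$\operatorname{Ent}(e^g)\le\tfrac14\mathbb E[e^gV_g].\tag{2}$$
We need the following consequence, due to Bobkov & Götze (1999):
$$\log\mathbb Ee^{g-\mathbb Eg}\le\kappa:=\log\mathbb Ee^{V_g/2}.\tag{3}$$
Indeed, the variational formula for entropy gives $\mathbb E[e^{tg}V_g/2]\le\operatorname{Ent}(e^{tg})+\kappa\mathbb Ee^{tg}$. With (2), this yields $\operatorname{Ent}(e^{tg})\le\kappa t^2\mathbb Ee^{tg}$ for $0<t\le1$. Hence $t^{-1}\log\mathbb Ee^{tg}$ has derivative at most $\kappa$, and integration proves (3).

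Next we show that $Z$ is self-bounding. Fix $\sigma$, put $u_i=(\delta_if(\sigma))_+\le1$, and let $M$ have zero diagonal and off-diagonal entries $|\delta_k\delta_if(\sigma)|$. By Lemma 2(a), this symmetric matrix has row sums, and hence operator norm, at most $\beta$. Convexity of $t\mapsto t_+^2$ gives $\delta_kZ\le u_k+2(Mu)_k$. Therefore
$$\delta_kZ\le3\beta,\qquad V_Z\le(1+2\beta)^2\|u\|^2\le9\beta^2Z.$$

We now apply the entropy method for such functions (Maurer, 2006). Let $\varphi(s)=\log\mathbb Ee^{sZ}$ and $|s|\le1/(40\beta^2)$. Applying (2) to $sZ$ gives
$$s\varphi'(s)-\varphi(s)\le3\beta^2s^2\varphi'(s).$$
For $s>0$ this is immediate. For $s<0$, first replace $\sigma$ by $\sigma^{\{k\}}$ in the $k$th summand, which costs a factor of at most $e^{3\beta|s|}\le4/3$. Integrating $(\varphi/s)'\le3\beta^2\varphi'$ between $0$ and $s$ gives, for either sign,
$$\varphi(s)\le\frac{s\,\mathbb EZ}{1-3\beta^2s}.$$
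By Cauchy–Schwarz and (3),
$$\log\mathbb Ee^{\eta Y}\le\tfrac12\varphi(2\eta^2)+\tfrac12\varphi\Big(-\frac{\eta}{2\beta}\Big)\le\Big(\frac1{394}-\frac1{86}\Big)\frac{\mathbb EZ}{\beta^2}\le-\frac{\mathbb EZ}{160\beta^2}=\tfrac\eta2\mathbb EY.\qquad\square$$

### B.3 Analysis of Algorithm 1

**The fractional correction.** For $\theta\in\Theta$, the polynomial $\langle\theta,f\rangle$ is 1-Lipschitz of degree at most $d$. By the minimax theorem, the optimal value in step 2 is
$$\max_{\theta\in\Theta}\Big[\langle\theta,\zeta\rangle-\frac1{4\beta}\sum_i\langle\theta,a_i\rangle_+^2\Big].$$
Here the inner minimizer $p_i=\langle\theta,a_i\rangle_+/(2\beta)$ lies in $[0,1]$. The bracket is concave in $\theta$, so Lemmas 3 and 4 give
$$\mathbb E\Big[\big\|\zeta-\textstyle\sum_ip_ia_i\big\|_\infty+\beta\|p\|^2\Big]\le28\beta J.\tag{4}$$

**Restriction to $\mathcal T$.** Condition on $\sigma$. Put $\xi_i=\mathbf 1\{i\in\mathcal T\}$ and $t_i=\langle\theta,a_i\rangle$. Again by minimax, the optimal value in step 4 is the maximum over $\Theta$ of the concave function $\sum_iY_i$, where $Y_i=p_it_i-\xi_i(t_i)_+$.

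Each $Y_i$ satisfies (1) with $\eta=1/2$. If $t_i\le0$ or $\omega_i=1$, it is a nonpositive constant. Otherwise $\mathbb EY_i=-p_it_i$, and the bound $1-e^{-s}\ge3s/4$ on $[0,1/2]$ gives
$$\log\mathbb Ee^{\eta Y_i}\le\eta p_it_i-2p_i(1-e^{-\eta t_i})\le-\eta p_it_i/2.$$
By independence and Lemma 3, step 4 has expected error at most $3J$. The extreme point in step 5 has at most $J$ fractional coordinates. Step 6 therefore changes $\sum_iw_ia_i$ by at most $J/2$ in each coordinate.

**The nonlinear remainder.** Let $h$ be the matrix of Lemma 2(b) for $f_j$ at $\sigma$. It does not depend on $\mathcal T$. Since $S\subseteq\mathcal T$, the remainder of $f_j$ is at most $I_j=\sum_{i<k}h_{ik}\xi_i\xi_k$ in absolute value. The entries and operator norm of $h$ are at most $2\beta$, and $\|\omega\|\le2\|p\|$. Thus $\mathbb EI_j=\frac12\omega^\top h\omega\le4\beta\|p\|^2$. Expanding in the variables $\xi_i-\omega_i$ gives
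$$\operatorname{Var}I_j\le\tfrac14\|h\omega\|^2+\sum_{i<k}h_{ik}^2\omega_i\omega_k\le12\beta^2\|p\|^2.$$
Consequently,
$$\mathbb E\max_jI_j\le\max_j\mathbb EI_j+\Big(\sum_j\operatorname{Var}I_j\Big)^{1/2}\le5\beta\|p\|^2+3\beta J.$$
Add these errors, average over $\sigma$, and use (4). The expected maximum error is at most
$$140\beta J+3\beta J+3.5J\le1500\,d^2J.$$

### B.4 The lower bound

Let $k$ be the largest odd integer less than $d$, so $k\ge d/3$. Put $P(s)=\int_0^sT_k$. This even polynomial has degree at most $d$, satisfies $|P'|\le1$ on $[-1,1]$, and has the expansion $P(s)=\pm ks^2/2+O(s^4)$.

Take $J-1$ disjoint blocks of $m$ signs, with sums $s_1,\dots,s_{J-1}$. The functions
$$f_j=s_j/2\quad(j<J),\qquad f_J=\frac m2\sum_{j<J}P(s_j/m)$$
are 1-Lipschitz. As $m\to\infty$, $|\mathbb Ef_J|\to(J-1)k/4$. At any vertex, either $|f_j|>Jk$ for some $j<J$, or $f_J=O_{d,J}(1/m)$. Hence $D(d,J)\ge(J-1)k/4\ge dJ/24$. □

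## C FEASIBLE ROUNDING

We use the digit rounding of Lovász et al. (1986), with pairs to preserve the constraints.

**Lemma 5.** *Let $Q_1,\dots,Q_J$ be multilinear polynomials of degree at most $d$ whose nonlinear monomials have nonnegative coefficients. Suppose each is $\Gamma$-Lipschitz on $\mathcal P$ in the $\ell_1$ norm. For every $x\in\mathcal P$, some $v\in\mathcal X$ satisfies $Q_j(v)\le Q_j(x)+6000\,d^2J\Gamma$ for all $j$.*

*Proof.* Assume $\Gamma>0$, since otherwise the claim is trivial. Suppose first that $x\in\varepsilon\mathbb Z^N$ with $\varepsilon=2^{-s}$ and $s\ge1$. Call $i$ odd if $x_i/\varepsilon$ is odd. The number of odd coordinates is even, because $L/\varepsilon$ is even. Pair them within modes as far as possible, and pair the leftovers across modes. For these pairs $(i_a,k_a)$, define
$$x(\sigma)=x+\varepsilon\sum_a\sigma_a(e_{i_a}-e_{k_a})\in2\varepsilon\mathbb Z^N.$$
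The budget is unchanged. The box constraints hold because odd coordinates lie in $[\varepsilon,1-\varepsilon]$. A mode sum changes only if it is an odd multiple of $\varepsilon$, and then only by $\varepsilon$, so it cannot fall below an integer floor. Thus $x(\sigma)\in\mathcal P$.

The expectation of a monomial factors over the pairs. A pair contained in the monomial contributes $x_{i_a}x_{k_a}-\varepsilon^2\in[0,x_{i_a}x_{k_a}]$. Every other variable contributes its original value. Hence $\mathbb EQ_j(x(\sigma))\le Q_j(x)$.

One flip moves $x(\sigma)$ by $4\varepsilon$ in $\ell_1$. Applying Theorem 1 to $Q_j(x(\sigma))/(4\varepsilon\Gamma)$ gives signs that increase each $Q_j$ by at most $6000\,d^2J\Gamma\varepsilon$. Repeat with $2\varepsilon,4\varepsilon,\dots,1/2$. These step sizes sum to less than one.

Dyadic points are dense in $\mathcal P=\operatorname{conv}\mathcal X$. Since $\mathcal X$ is finite, continuity proves the general case. □

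*Proof of Theorem 2.* For (a), let $\lambda$ be an optimal multiplier at $x$, and put $Q_j(x')=F_j(x')+\langle B^\top\lambda,x'\rangle$. Because scenario weights sum to one, the dual function at $\lambda$ is
$$q(x')=\max_{y\in\Delta_J}\Big\{\sum_jy_jQ_j(x')-\tfrac\mu2\|y-y^0\|^2+\langle\lambda,Ay-b\rangle\Big\}.$$
Weak duality at $v$ and strong duality at $x$ give
$$\Phi(v)-\Phi(x)\le q(v)-q(x)\le\max_j\big(Q_j(v)-Q_j(x)\big).$$
Apply Lemma 5 with $d=2R$ and $\Gamma=\Lambda+\Lambda_c$.

For (b), let $Q_j$ be the quadratics in the statement, so that $Q_j(x)=R$. Applying $t\le e^{t-1}$ in each mode gives $F_j(v)/F_j(x)\le\exp(Q_j(v)-Q_j(x))$. Apply Lemma 5 with $d=2$ and $\Gamma=\rho$. □

## D INTEGRALITY GAP CONSTRUCTIONS

In all constructions, $\ell_1=K_1=L$, the weights $y^0$ are uniform, and $\mu=10^{-4}$. The coupling is the inactive constraint $y\le2\cdot\mathbf 1$, so Assumption 1 holds and $B=0$. By strong concavity, $\Phi$ is continuously differentiable, with $\nabla\Phi=\sum_jy_j^*\nabla F_j$ for the unique maximizer $y^*$. Moreover,
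$$\max_jF_j-\mu/2\le\Phi\le\max_jF_j.\tag{5}$$
Where all scores agree, $y^*=y^0$ and $\Phi$ equals their common value. We specify scenarios by Gram matrices, and write $H_n$ for the symmetric Sylvester–Hadamard matrix of order $n$.

### D.1 Proof of Theorem 3

Let $m$ be the largest power of two with $4m-3\le J$. Then $m\ge8$ and $m>J/8$. Index the candidates by $[m]^2$, and put $N=m^2$, $L=N/2$, and $F^*=(3N+1)/4$. Write points of $\mathcal P$ as $\frac12\mathbf 1+z$ with $\mathbf 1^\top z=0$. Let $r,c\in\mathbb R^m$ be the row and column sums of $z$, and put $X=\|r\|^2+\|c\|^2$.

**The first scenario.** Use the standard doubling construction
$$C_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad C_{2k}=\begin{pmatrix}C_k&C_k+I\\C_k-I&-C_k\end{pmatrix}.$$
By induction, $C_m$ is skew-symmetric, has off-diagonal entries $\pm1$, and satisfies $C_m^2=-(m-1)I$. Thus $(C_m\otimes C_m)/(m-1)$ is symmetric and orthogonal, with zero diagonal. For $\tau=1+1/(3N)$, the matrix
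$$\sqrt\tau\,\Big(I+\frac{C_m\otimes C_m}{m-1}\Big)$$
is a multiple of a projection of rank $L$. It is therefore the Gram matrix of a tight frame in $\mathbb R^L$. Its squared off-diagonal entries form the matrix $\tau(\mathbf 1\mathbf 1^\top-I)^{\otimes2}/(m-1)^2$. Its score is
$$F_0=F^*+\frac{\tau(\|z\|^2-X)}{(m-1)^2}.\tag{6}$$

**The remaining scenarios.** Let $\mathcal A$ consist of the $4(m-1)$ vectors $\pm h\otimes\mathbf 1$ and $\pm\mathbf 1\otimes h$, where $h$ is a nonconstant row of $H_m$. Each $a\in\mathcal A$ has sum zero, as does the diagonal of $H_N$. Conjugating $H_N$ by a permutation therefore gives a matrix $H^{(a)}$ with diagonal $a$.

The matrix $I+H^{(a)}/m$ is again the Gram matrix of a tight frame in $\mathbb R^L$. Its squared entries are $1+1/N+2a_i/m$ on the diagonal and $1/N$ elsewhere. Its score is
$$F_a=F^*+\frac2m\langle a,z\rangle-\frac{\|z\|^2}N.\tag{7}$$
Add copies of the first scenario until there are $J$ scenarios.

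**Stationarity and sensitivity.** At $z=0$, all scores equal $F^*$. Their linear terms cancel because $\mathcal A=-\mathcal A$, so the FW gap is zero. For $\|z\|_\infty\le1/2$, the partial derivatives of (6) and (7) are bounded in absolute value by $\tau(2m-1)/(m-1)^2$ and $2/m+1/m^2$, respectively. Hence $\Lambda\le3/m$.

**The gap.** Every design has $\|z\|^2=N/4$. If $X\le N/12$, then (6) gives $F_0\ge F^*+1/6$. Otherwise, by symmetry, assume $\|r\|^2\ge N/24$. Since $r\perp\mathbf 1$, the nonconstant rows of $H_m$ satisfy $\sum_h\langle h,r\rangle^2=m\|r\|^2$. Some $a\in\mathcal A$ therefore has $\langle a,z\rangle\ge\|r\|\ge m/\sqrt{24}$, and
$$F_a-F^*\ge\frac2{\sqrt{24}}-\frac14>0.15.$$
In both cases, (5) gives $\Phi(v)-\Phi(x^\circ)\ge1/7\ge m\Lambda/21\ge J\Lambda/168$. □

*Proof of Proposition 1.* For any power of two $m\ge8$, keep only the scenarios $a$ and $-a$ for one $a\in\mathcal A$. The point $x^\circ$ remains stationary, so the FW gap at $x^\circ+ta$ tends to zero as $t\downarrow0$. The unique nearest design to this point is $v=(\mathbf 1+a)/2$. By (7), $F_a(v)=F^*+m-1/4$. For small $t$, the loss is at least $m-1\ge3m/4\ge\Lambda L/2$. □

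### D.2 Proof of Theorem 4

Let $n$ be the largest power of two with $2nq+1\le J$, where $q=\lceil16\ln n\rceil$. Then $n=\Theta(J/\log J)$.

**One block.** There are $t_1,\dots,t_n\in\{\pm1\}^q$ with sum zero and $\langle t_i,t_k\rangle\le q/2$ for $i\ne k$. Indeed, take $n/2$ random vectors and their negatives. By Hoeffding's inequality, the failure probability is at most $(n^2/8)\cdot2e^{-q/8}<1$.

Let $V$ have rows $t_i$. Put $\gamma=1/800$ and
$$W=\frac\gamma n\Big(I+\mathbf 1\mathbf 1^\top-\frac2qVV^\top\Big).$$
This matrix has zero diagonal, entries in $[0,3\gamma/n]$, and row sums $\gamma'=\gamma(1+1/n)$.

Let $M$ be symmetric with entries $\pm\sqrt{W_{ik}}$, using independent uniform signs above the diagonal. For each unit vector $w$, Hoeffding's inequality gives
$$\Pr(|w^\top Mw|>1/4)\le2e^{-n/(192\gamma)}\le2e^{-4n}.$$
The unit sphere has a $1/4$-net of size at most $9^n$, and $\|M\|$ is at most twice the maximum of $|w^\top Mw|$ on that net. Some choice of signs therefore gives $\|M\|\le1/2$. Then $I+M$ is the Gram matrix of $n$ independent unit vectors whose squared pairwise inner products are $W_{ik}$.

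**The instance.** There are $n^2$ main rows, divided into $n$ blocks. In the first scenario, the blocks are mutually orthogonal and each has Gram matrix $I+M$.

For each row $h$ of $H_n$, column $g$ of $V$, and choice of sign, put $a=\pm h\otimes g$. In scenario $a$, the main rows are orthogonal and satisfy $\|u_i\|^4=1+\gamma'/2+a_i/2$. Pad with copies of the first scenario to reach $J$ scenarios.

Every scenario also has $n^2$ auxiliary rows. These are two copies each of $n^2/2$ orthogonal vectors with $\|u\|^4=1/3$, all orthogonal to the main rows. The rows span dimension $L=3n^2/2$. On the cube, partial derivatives lie in $[1/2,2]$ for main rows and in $[1/3,1]$ for auxiliary rows.

**The gap.** Let $x^\circ$ equal $1/2$ on main rows and $1$ on auxiliary rows. Since each $a$ has sum zero, all scores at $x^\circ$ have the same value $F^*$.

Consider a design that omits $k\ge0$ auxiliary rows. Their omission lowers each score by at most $k$. Write the main part of the design as $\frac12\mathbf 1+z$, with blocks $z_b$, so that $\mathbf 1^\top z=k$. With $X=\sum_b\|V^\top z_b\|^2$,
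$$F_0-F^*\ge(1+\gamma')k-k+\sum_bz_b^\top Wz_b\ge\frac{\gamma n}4-\frac{2\gamma X}{nq},$$
$$F_a-F^*\ge(1+\gamma'/2)k-k+\tfrac12\langle a,z\rangle\ge\tfrac12\langle a,z\rangle.$$
If $X\le n^2q/16$, the first bound is at least $\gamma n/8$. Otherwise, the identity $\sum_{h,g}\langle h\otimes g,z\rangle^2=nX$ gives an $a$ with $\langle a,z\rangle\ge\sqrt{X/q}\ge n/4$, so the second bound is at least $n/8$.

By (5), every design satisfies $\Phi(v)-\Phi(x^\circ)\ge\gamma n/8-\mu/2=\Omega(J/\log J)$. □
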